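\documentclass[12pt]{article}
\usepackage{times,latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]{\it #1.\ }}{\mbox{}\hfill$\Box$\end{trivlist}}

\newcommand{\Not}{\mathsf{not}\,}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bg}{\mathit{big}}
\newcommand{\Refute}{\mathit{Refute}}

\title{\Large Recycling Computed Answers\\ without Knowing Which Ones to Recycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and You proved that their rewrite systems for logic programs with negation remain sound and complete when computed answers are recycled. What recycling saves depends on which goals are computed first. We ask whether the savings of the best choice can be had without knowing that choice. For finite propositional programs, we show that making a good choice is NP-hard, even when the gap is between polynomial and exponential cost. Nevertheless, one algorithm finds all minimal answers in time polynomial in the cost of the best choice for left-to-right depth-first rewriting. A second does so in time quasi-polynomial in the cost of the best choice for any order of rewriting, provided conjunctions are not regrouped during rewriting. If they may be regrouped and reordered, rewriting polynomially simulates Frege proofs.
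\end{abstract}

\section{Introduction}

We study a question about the reuse of computed answers. Suppose someone who knows a logic program well can explain an observation $g$ at cost $S$, by first solving some well chosen goals, in a well chosen order, and recycling their answers. We are given only the program and $g$. Can we explain $g$ at a cost not much greater than $S$?

We answer this question for the goal rewrite systems of Lin and You \cite{ly02}, on finite propositional programs. In \cite{ly04} they proved that recycling is sound and complete, suggested solving goals in the order of their dependencies, and left the automatic choice of what to recycle for future work. Dependencies do not order the goals that lie on a common loop, and among such goals one recycled answer can raise or lower the cost exponentially. In fact, it is NP-hard to tell whether some choice has polynomial cost or every choice has exponential cost (Theorem~\ref{hard}).

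Our main result (Theorem~\ref{main}) is that a good choice does not have to be found. For a program of size $N$, the minimal answers for $g$ can be computed in time $S^3N^{O(1)}$ if our competitor rewrites depth-first from left to right, and in time $N^{O(\log^2 S)}$ if the competitor may apply the rewrite rules in any order. The idea is to store with each answer the rules it used. Recycling then neither creates nor loses answers, and storing too much does only polynomial harm, so we can store whatever turns out to be cheap. The second bound is for the rules as Lin and You list them, which do not regroup conjunctions. Modulo associativity and commutativity, rewriting simulates Frege proofs (Theorem~\ref{frege}), and such a bound would contradict a standard assumption about factoring.

The problem of what to store is familiar from tabled logic programming. For tabled abduction, Alferes, Pereira and Swift \cite{aps} give bounds in terms of the number of possible sets of abducibles, and Dewoprabowo and Saptawijaya \cite{ds} save memory by tabling only some predicates. We know of no earlier guarantee relative to the best choice.

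In proof complexity, a guarantee of this kind is called (weak) automatability. Tree-like resolution can be automated in quasi-polynomial time \cite{bp}, whereas automating general resolution is NP-hard \cite{am}. Our second algorithm uses the search behind the former result, in Kullmann's formulation \cite{kull}. That search is not enough by itself, since recycling can be exponentially stronger than tree-like search (Example~\ref{needtable}). The objects we store are the graph-like justifications of justification theory, and Lemma~\ref{compare}(ii) adapts the known passage from tree-like to graph-like justifications (see \cite{mbd}).

Section~\ref{review} reviews the rewrite systems and defines their cost. Section~\ref{just} develops the recycling of justifications, and Section~\ref{universal} proves the main theorem. Section~\ref{abd} carries it over to abduction. The two negative results are in Section~\ref{limits}.

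\section{Goal Rewrite Systems}
\label{review}

\subsection{Rewrite rules}

A {\em program} $P$ is a finite set of propositional rules
$a \leftarrow b_1,\ldots,b_m,\Not c_1,\ldots,\Not c_n$, whose body literals may come in any order. The {\em definition} of an atom $a$ is the disjunction of the bodies of its rules, with $\Not$ read as $\neg$. An empty body is $T$ and an empty disjunction is $F$. The definition of $\neg a$ is the De Morgan dual. We take $\wedge$ and $\vee$ to be binary, and fix any bracketing of the definitions.

Rewriting starts from a literal. Each literal occurrence $l$ in a derived goal has a {\em chain}, which consists of the literals whose rewriting led to $l$, followed by $l$. Let $H$ be the set of literals on this chain. We call $l$ a {\em loop literal} if $l$ or its complement occurs earlier on the chain. A system has {\em computed rules} for some set $\Delta$ of literals, and exactly one of the following applies to $l$ \cite{ly02,ly04}.

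\begin{itemize}
\item {\em Loop rules.} A loop literal is rewritten to $F$ if its complement occurs earlier (an odd loop), or if the loop it closes consists of atoms (a positive loop). Otherwise it is rewritten to $T(H)$.
\item {\em Recycling.} A non-loop literal $l\in\Delta$ with computed rule $l\rightarrow T(C_1)\vee\ldots\vee T(C_k)$ is rewritten to the disjunction of those $T(H\cup C_i)$ for which $H\cup C_i$ is consistent. The case $k=0$ is the rule $l\rightarrow F$.
\item {\em Literal rewriting.} Any other literal is rewritten to its definition, with $T(H)$ for $T$.
\end{itemize}

The set $C$ in $T(C)$ is a {\em context}. The simplification rules, which apply to any subformula, are the following and their mirror images.
\[
\begin{array}{lll}
\mbox{SR1} & F\vee\Phi\rightarrow\Phi\\
\mbox{SR2} & F\wedge\Phi\rightarrow F\\
\mbox{SR3} & T(C_1)\wedge T(C_2)\rightarrow T(C_1\cup C_2) & \mbox{if $C_1\cup C_2$ is consistent}\\
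\mbox{SR4} & T(C_1)\wedge T(C_2)\rightarrow F & \mbox{if $C_1\cup C_2$ is inconsistent}\\
\mbox{SR4}^+ & T(C)\wedge l\rightarrow F & \mbox{if $\neg l\in C$}\\
\mbox{SR5} & \Phi\wedge(\Psi_1\vee\Psi_2)\rightarrow(\Phi\wedge\Psi_1)\vee(\Phi\wedge\Psi_2)
\end{array}
\]
We also permit commutativity of both connectives and associativity of $\vee$. Associativity of $\wedge$ is excluded until Section~\ref{assoc}.

A {\em normal form} is $F$ or a disjunction of terms $T(C)$. Its contexts, counted with multiplicity, are the {\em answers} for the initial literal. An answer is {\em minimal} if it properly contains no other.

\subsection{Sessions and their cost}

\begin{definition}
A {\em session} for $g$ consists of sets of literals $\emptyset=\Delta_0\subset\ldots\subset\Delta_k$ with $g\in\Delta_k$ and, for each $p\in\Delta_{i+1}\setminus\Delta_i$, a rewrite sequence in $R^i$ from $p$ to a normal form. This normal form gives the computed rule for $p$, and $R^i$ is the system with the computed rules for $\Delta_i$. The {\em cost} of the session is the size $N$ of the program, defined below, plus the total number of symbols in all goals of these sequences. Each $T(C)$ counts as one symbol.
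\end{definition}

A session is {\em depth-first} if its sequences are generated as follows. In a disjunction, both sides are normalized and SR1 is applied if possible. In a conjunction, the left side is normalized first. If the result is $F$, SR2 is applied. Otherwise the right side is normalized and the two results are multiplied out.

\subsection{Paths and answers}

The {\em graph} of $P$ has a node for each literal and for each occurrence of $\wedge$, $\vee$, $T$ or $F$ in a definition. A literal has one edge, to the top of its definition. A connective has two edges, to its arguments. The {\em size} $N$ of $P$ is the number of nodes.

Fix a top goal $p\notin\Delta$. A {\em $\Delta$-path} is a walk from $p$ that does not continue past $T$, $F$, a loop literal or a literal of $\Delta$. It is {\em terminal} if it ends at one of these. The $\Delta$-paths form a finite tree, and induction on a path will always go from the leaves of this tree to the root. The {\em earlier nodes} of a path are those in positions before the last. Only literals can have several incoming edges, so the first node to be repeated on a walk from $p$ is a literal.

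We write $\Phi_\pi$ for the subgoal at the end of the path $\pi$, and $\Phi_l$ for the goal that replaces a literal occurrence $l$ in one step. Every subformula $\Phi$ of a derived goal has a multiset of answers $\ans(\Phi)$. We put $\ans(F)=\emptyset$, $\ans(T(C))=\{C\}$ and $\ans(l)=\ans(\Phi_l)$. For a disjunction we add the two multisets, and for a conjunction we take the consistent unions of pairs. Every rule preserves $\ans$. For SR4$^+$ this is because each answer of $l$ contains $l$. Thus the normal form of $\Phi$ lists exactly $\ans(\Phi)$.

\section{Recycling Justifications}
\label{just}

Two examples show what has to be overcome. Both use the rules
\begin{equation}
\label{big}
\bg\leftarrow h_1,\ldots,h_k.\qquad h_j\leftarrow y_j.\quad h_j\leftarrow z_j.\quad y_j.\quad z_j.\qquad(1\le j\le k)
\end{equation}
These have no loops, and $\bg$ has $2^k$ answers in every system.

\begin{example}
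\label{gain}
\rm Add the rules
\[ a.\qquad a\leftarrow p,\bg.\qquad p\leftarrow a. \]
In $R^0$, each of the goals $a$ and $p$ has one answer, because the second rule runs into a positive loop. Once $p$ is recycled, that rule succeeds, and $a$ has $2^k+1$ answers.
\end{example}

\begin{example}
\label{loss}
\rm Add instead the rules
\[ m\leftarrow c,\Not b.\qquad b\leftarrow\Not c.\qquad c.\qquad c\leftarrow m,\bg. \]
In $R^0$, the goal $m$ has $2^k+1$ different answers, because the loop $m,\neg b,c,m$ succeeds. The goal $c$ has only the answer $\{c\}$. Once $c$ is recycled, $m$ has one answer.
\end{example}

In both examples the numerous answers prove one atom by two different rules. Contexts cannot reveal this, so we shall store subgraphs.

\subsection{Justifications}

A subgraph $K$ of the graph of $P$ has a {\em conflict} if it contains a node $F$, two complementary literals, both edges of some $\vee$-node, or a cycle with no negative literal. A node is {\em complete} in $K$ if $K$ contains all its outgoing edges, or at least one in the case of an $\vee$-node. We write $\lit(K)$ for the set of literals in $K$, and regard paths as subgraphs.

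\begin{definition}
A {\em justification} of a literal $p$ is a conflict-free subgraph containing $p$ in which every node is complete and reachable from $p$. The set of these is $\J(p)$.
\end{definition}

A conflict-free subgraph has at most one edge out of each $\vee$-node. This gives a fact that we use repeatedly.
\begin{itemize}
\item[$(*)$] If $J$ is a justification and $K\cup J$ is conflict-free, then every walk in $K\cup J$ that starts in $J$ stays in $J$.
\end{itemize}

Suppose that $\J(q)$ is stored for all $q$ in a set $D$. For a $D$-path $\pi$ we define a set $E_D(\pi)$ of subgraphs. It is empty if $\pi$ has a conflict. Otherwise it consists of
\begin{itemize}
\item $\pi$ alone, if $\pi$ ends at $T$ or a loop literal;
\item the conflict-free graphs $\pi\cup J$ with $J\in\J(q)$, if $\pi$ ends at a non-loop literal $q\in D$;
\item the members of $E_D(\pi e)$ for all outgoing edges $e$, if $\pi$ ends at another literal or at $\vee$;
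\item the conflict-free graphs $K_1\cup K_2$ with $K_i\in E_D(\pi e_i)$, if $\pi$ ends at an $\wedge$-node with edges $e_1,e_2$.
\end{itemize}

\begin{lemma}
\label{exact}
Let $\pi$ be a $D$-path from $p\notin D$.
\begin{enumerate}
\item[(i)] Each $K\in E_D(\pi)$ is a conflict-free union of terminal $D$-paths extending $\pi$ and of stored justifications attached to the non-loop ends of some of them. All nodes of $K$ are complete, except possibly earlier nodes of $\pi$.
\item[(ii)] If $L\supseteq\pi$ is conflict-free and all nodes reachable in $L$ from the end of $\pi$ are complete, then $L$ contains a member of $E_D(\pi)$.
\item[(iii)] $E_D(p)=\J(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate by induction on $\pi$. So is (ii), by following the edges of $L$: when a non-loop literal $q\in D$ is reached, the part of $L$ reachable from $q$ belongs to $\J(q)$. By (i), the members of $E_D(p)$ are justifications of $p$. By (ii), each $J\in\J(p)$ contains such a member, and by $(*)$ it equals that member.
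\end{proof}

\subsection{Comparison with computed rules}

\begin{lemma}
\label{compare}
Let $R^i$ be a system of a session, $\Delta=\Delta_i$ and $p\notin\Delta$.
\begin{enumerate}
\item[(i)] For each $\Delta$-path $\pi$ from $p$, there is an injection from $E_\Delta(\pi)$ into the multiset $\ans(\Phi_\pi)$ that sends $K$ to a copy of $\lit(K)$.
\item[(ii)] Every answer for $p$ in $R^i$ contains $\lit(J)$ for some $J\in\J(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use induction on $i$ and then on $\pi$. A conflict-free path that ends at $T$ or a loop literal yields the answer $\lit(\pi)$. If $\pi$ ends at a non-loop literal $q\in\Delta$, then $\J(q)$ injects into the stored answers for $q$, by the outer induction and Lemma~\ref{exact}(iii). Recycling retains $\lit(\pi)\cup\lit(J)$ whenever $\pi\cup J$ is conflict-free. In the remaining cases, choose for each $K$ one way in which it arises, and combine the injections for the extensions of $\pi$.

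(ii) An answer $C$ is witnessed by a finite tree labelled with nodes and edges of the graph of $P$. Where a stored answer was used, attach its witnessing tree, recursively. All literals in the resulting tree belong to $C$. Each leaf is labelled $T$, or has an ancestor with the same label such that the segment joining them contains a negative literal. Identify each leaf of the second kind with that ancestor. This turns the edge into the leaf into a back edge.

Every simple cycle of the resulting graph contains a negative literal. Indeed, a node $h$ of least depth on the cycle is entered by a back edge, say from $z$. A subtree can be entered only through its root, so the cycle contains the whole tree path from $h$ to $z$.

We can therefore give height $0$ to nodes labelled with $T$ or a negative literal, and give every other node one more than the greatest height of its successors. For each label choose a node of least height with that label, and keep the labels of its outgoing edges. This defines a subgraph of the graph of $P$ in which all nodes are complete and each $\vee$-node has one edge. The least height of a label decreases along each edge that does not leave a negative literal, so the subgraph is conflict-free. Its part reachable from $p$ is the required $J$.
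\end{proof}

\begin{corollary}
\label{minimal}
In every session that computes $p$, the minimal answers for $p$ are the minimal sets among $\lit(J)$, $J\in\J(p)$. Moreover, $|\J(p)|$ is at most the cost of the session.
\end{corollary}

The completeness proof in \cite{ly04} argues that each context generated in $R^i$ is generated again in $R^{i+1}$. Example~\ref{loss} shows that this can fail. The completeness theorem is unaffected, since it needs only the minimal contexts, and these persist by Corollary~\ref{minimal}.

The next lemma says that storing additional literals enlarges intermediate results by at most the size of the table. The loss is additive, and does not multiply across conjunctions.

\begin{lemma}
\label{harmless}
Let $\Delta\subseteq D$, let $\pi$ be a $D$-path and let $K\in E_D(\pi)$. Then $K$ contains a member of $E_\Delta(\pi)$. Moreover, either $K\in E_\Delta(\pi)$, or $K=\pi\cup J$ for some $q\in D$ and $J\in\J(q)$.
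\end{lemma}

\begin{proof}
The first claim follows by induction on $\pi$. The two definitions differ only when $\pi$ ends at a non-loop literal of $D\setminus\Delta$, and there $(*)$ and Lemma~\ref{exact}(ii) apply.

For the second claim, let $v$ be the end of $\pi$, and write $K$ as in Lemma~\ref{exact}(i). Suppose one of the stored justifications $J$ in this union contains a node of $\pi$. By $(*)$, $J$ contains $v$ and everything reachable from $v$ in $K$. Hence $K=\pi\cup J$.

Otherwise, every edge of $K$ outside $\pi$ lies on a walk in $K$ from $v$ that uses no edge leaving an earlier node of $\pi$. Take $K'\in E_\Delta(\pi)$ with $K'\subseteq K$. It contains $v$, and its nodes are complete apart from earlier nodes of $\pi$. As $K$ is conflict-free, $K'$ contains every such walk. Hence $K=K'$.
\end{proof}

\section{A Universal Recycling Strategy}
\label{universal}

\begin{theorem}
\label{main}
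There are two deterministic algorithms which, given only a finite propositional program of size $N$ and a literal $g$, output the minimal answers for $g$, and which satisfy the following bounds for sessions under the rules of Section~\ref{review}.
\begin{enumerate}
\item[(a)] If $g$ has a depth-first session of cost $S$, the first runs in time $S^3N^{O(1)}$.
\item[(b)] If $g$ has any session of cost $S$, the second runs in time $N^{O(\log^2 S)}$.
\end{enumerate}
\end{theorem}

Both algorithms make {\em attempts}. An attempt on a literal $p$ uses the current table and a budget $B$, and either returns $\J(p)$ or gives up.

\vspace{.1in}
\noindent
{\bf Strategy:} For $B=N,2N,4N,\ldots$, start with $D=\emptyset$. As long as an attempt on some literal $p\notin D$ returns at most $B$ justifications, store them and add $p$ to $D$. When $g$ enters $D$, output the minimal sets $\lit(J)$, $J\in\J(g)$, and stop.
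\vspace{.1in}

The output is correct by Corollary~\ref{minimal}. Fix a session of cost $S$. We shall design attempts with the following property.
\begin{itemize}
\item[$(\dagger)$] If $B\ge S$, $p\notin D$, and the session computes $p$ using the computed rules for a set $\Delta\subseteq D$, then the attempt on $p$ does not give up.
\end{itemize}
While $g\notin D$, an earliest computed literal outside $D$ has $\Delta\subseteq D$, and it has at most $S$ justifications. So $(\dagger)$ ensures that the strategy stops with $B<2S$. It makes at most $N^2$ attempts for each value of $B$.

\subsection{Depth-first rewriting}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
The attempt computes $E_D(p)$ recursively, from left to right, and skips the right side of a conjunction when the left side yields $\emptyset$. It gives up if it visits more than $B$ paths or obtains a set with more than $(N+1)B$ members. By Lemma~\ref{exact}(iii), it otherwise returns $\J(p)$. A subgraph is a string of $O(N)$ bits, and each visited path involves at most $(N+1)^2B^2$ unions. So an attempt takes time $B^3N^{O(1)}$.

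It remains to prove $(\dagger)$. Let $\Pi$ be the set of paths $\pi$ for which the session normalizes $\Phi_\pi$ while computing $p$. The session writes down each of these subgoals and its normal form. Hence $|\Pi|\le S$, and $|\ans(\Phi_\pi)|\le S$ for $\pi\in\Pi$.

By Lemmas~\ref{harmless} and \ref{compare}(i), $E_D(\pi)\ne\emptyset$ implies $\ans(\Phi_\pi)\ne\emptyset$. Thus the attempt enters the right side of a conjunction only if the session does. Since $\Delta\subseteq D$, it expands a literal only if the session does. It therefore visits only paths in $\Pi$. For these, the same two lemmas give
\[
|E_D(\pi)|\le|E_\Delta(\pi)|+\sum_{q\in D}|\J(q)|\le S+NB\le(N+1)B.
\]
\end{proof}

\subsection{Arbitrary rewriting}

An arbitrary rewrite sequence may guess which conjunct will fail, and may distribute a partly rewritten formula and then treat the copies differently. We first bound what it can gain in this way.

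For a set $\CC$ of contexts we define a positive integer $\mu(\Phi,\CC)$. Informally, it measures the work needed on $\Phi$ when only answers consistent with a member of $\CC$ matter. Write $\mu(\Phi)$ for $\mu(\Phi,\{\emptyset\})$. Put $\mu(\Phi,\emptyset)=1$ and, for $\CC\neq\emptyset$,
\begin{align*}
\mu(F,\CC)&=\mu(T(C),\CC)=1,\\
\mu(l,\CC)&=\mu(\Phi_l,\{C\in\CC:\neg l\notin C\}),\\
\mu(\Phi\vee\Psi,\CC)&=\mu(\Phi,\CC)+\mu(\Psi,\CC),\\
\mu(\Phi\wedge\Psi,\CC)&=|\ans(\Phi\wedge\Psi)|\\
&\quad+\min\{\mu(\Phi)+\mu(\Psi,\ans(\Phi)),\ \mu(\Psi)+\mu(\Phi,\ans(\Psi))\}.
\end{align*}
Multiplicities are ignored in the second argument. By induction along this definition, $\mu(\Phi,\CC)$ is monotone in $\CC$, is at most $\mu(\Phi)$, and satisfies $\mu(\Phi,\CC\cup\CC')\le\mu(\Phi,\CC)+\mu(\Phi,\CC')$.

\begin{lemma}
\label{potential}
If a session of cost $S$ computes $p$ in $R^i$, then $\mu(p)\le 2S$ in $R^i$.
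\end{lemma}

\begin{proof}
For a normal form, $\mu$ is at most the number of symbols. So it suffices to show that $\mu(\Theta,\CC)\le\mu(\Theta',\CC)+2$ for every step $\Theta\rightarrow\Theta'$ and every $\CC$. Steps preserve $\ans$, so this inequality passes from a subformula to the formulas containing it. We may thus assume that the step is at the top, and that $\CC\ne\emptyset$.

Replacing a literal does not decrease $\mu$, by monotonicity. Commutativity, and associativity of $\vee$, do not change it. SR1 decreases it by $1$. The left sides of SR2, SR3, SR4 and SR4$^+$ have $\mu\le 3$. For SR5 we claim that
\[
\mu(\Phi\wedge(\Psi_1\vee\Psi_2),\CC)\le\mu(\Phi\wedge\Psi_1,\CC)+\mu(\Phi\wedge\Psi_2,\CC).
\]
The numbers of answers on the two sides agree, so we compare the minima. If both minima on the right are attained by their second terms, their sum is at least
\[
\mu(\Psi_1)+\mu(\Psi_2)+\mu(\Phi,\ans(\Psi_1)\cup\ans(\Psi_2)),
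\]
which is the second term on the left. Otherwise one of them is attained by its first term. As $\mu(\Psi_j)\ge\mu(\Psi_j,\ans(\Phi))$, their sum is then at least
\[
\mu(\Phi)+\mu(\Psi_1,\ans(\Phi))+\mu(\Psi_2,\ans(\Phi)),
\]
which is at least the first term on the left.
\end{proof}

We now turn this measure into a search tree. For a subgraph $K$, let $\cl(K)$ be obtained by adding the outgoing edges of literals and $\wedge$-nodes, with their endpoints, until nothing changes. Call $K$ {\em dead} if it has a conflict, or contains some $q\in D$ such that $K\cup J$ has a conflict for every $J\in\J(q)$. Otherwise $K$ is {\em live}. A supergraph of a dead graph is dead, and a subgraph of a justification is live.

\begin{definition}
A {\em search tree} from $K$ is a binary tree whose root is labelled $\cl(K)$. Each inner node has a live label $L$ and children labelled $\cl(L+e)$ and $\cl(L+e')$, where $e$ and $e'$ are the edges of an incomplete $\vee$-node of $L$. A {\em refutation} of $K$ is a search tree from $K$ whose leaves are all dead.
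\end{definition}

Different live leaves have different labels, since they disagree at some $\vee$-node. Logarithms below are to base $2$.

\begin{lemma}
\label{tree}
Consider a system of a session of cost $S$, with computed rules for $\Delta\subseteq D$. Put $M=NS+1$ and $c=1+\log(2S)$. Let $\pi$ be a $\Delta$-path, let $K\supseteq\pi$, and suppose $m=\mu(\Phi_\pi,\CC)\le2S$. Then there is a search tree from $K$ with at most $Mm^c$ leaves, at most $m$ of them live, in which each live leaf $L$ satisfies one of the following:
\begin{enumerate}
\item[(1)] $L=\cl(K\cup K')$ for some $K'\in E_\Delta(\pi)$;
\item[(2)] $\lit(L)\cup C$ is inconsistent for every $C\in\CC$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\pi$, and may assume $K=\cl(K)$. A single node suffices if $K$ is dead, if $\CC=\emptyset$, or if $\pi$ ends at $T$, $F$ or a loop literal. We exclude these cases. Note that by Lemma~\ref{compare}(i), at most $|\ans(\Phi_\pi)|$ live leaves can satisfy (1).

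{\em A literal $l\notin\Delta$.} Use the tree for the extension of $\pi$ and the set $\{C\in\CC:\neg l\notin C\}$. All labels contain $l$, so they are inconsistent with the omitted contexts.

{\em A literal $q\in\Delta$.} If every member of $\CC$ contains $\neg q$, a single node satisfies (2). Otherwise $m\ge|\ans(\Phi_\pi)|$. At each live label, branch on an incomplete $\vee$-node reachable from $q$ in that label, as long as there is one. In a live leaf, the part reachable from $q$ is some $J\in\J(q)$, and the leaf is $\cl(K\cup J)$. So (1) holds.

Each inner node is live, so its union with some $J\in\J(q)$ is conflict-free. By $(*)$, this $J$ contains all edges chosen on the way to that node. Different inner nodes of the same depth therefore need different $J$. Since $|\J(q)|\le S$, there are at most $NS$ inner nodes and at most $M$ leaves.

{\em An $\vee$-node.} If $K$ contains one of its edges, use the tree for that extension of $\pi$. Otherwise branch on the node and use both trees. The bounds hold because $m$ is the sum of the two values of $\mu$.

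{\em An $\wedge$-node.} Name the extensions $\pi_1$ and $\pi_2$ so that $m=|\ans(\Phi_\pi)|+m_1+m_2$, where $m_1=\mu(\Phi_{\pi_1})$ and $m_2=\mu(\Phi_{\pi_2},\ans(\Phi_{\pi_1}))$. Induction provides trees for $\pi_1$ with $\{\emptyset\}$, and for $\pi_2$ with $\ans(\Phi_{\pi_1})$, from any supergraph of $K$. Start with the tree whose $m_j$ is larger, and attach a tree of the other kind to each of its live leaves.

Let $L$ be a live leaf of the result. For $\{\emptyset\}$, case (2) is impossible. So the branch to $L$ leaves the tree for $\pi_1$ by case (1), with some $K_1\in E_\Delta(\pi_1)$. Now $\lit(K_1)\in\ans(\Phi_{\pi_1})$ and $K_1\subseteq L$. Hence the branch also leaves the tree for $\pi_2$ by case (1), with some $K_2\in E_\Delta(\pi_2)$. Thus $L=\cl(K\cup K_1\cup K_2)$ and $K_1\cup K_2\in E_\Delta(\pi)$. All live leaves satisfy (1), so there are at most $m$ of them.

Finally, let $x=\max(m_1,m_2)$ and $y=\min(m_1,m_2)$. Since $2S=2^{c-1}$ and $2y\le x+y$, the number of leaves is at most
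\[
Mx^c+2S\cdot My^c=M\bigl(x\cdot x^{c-1}+y\cdot(2y)^{c-1}\bigr)\le M(x+y)^c\le Mm^c.
\]
\end{proof}

Small refutations can be detected by the following lookahead procedure \cite{bp,kull}.

\vspace{.1in}
\noindent
$\Refute_d(K)$: Replace $K$ by $\cl(K)$. If $K$ is dead, succeed. If $d>0$ and some incomplete $\vee$-node of $K$ has an edge $e$ for which $\Refute_{d-1}(K+e)$ succeeds, add its other edge to $K$ and start again. Otherwise fail.

\begin{lemma}
\label{look}
$\Refute_d(K)$ performs $N^{O(d+1)}$ closures and tests for deadness. It fails if $K$ lies in a justification, and it succeeds if $K$ has a refutation with at most $2^d$ leaves.
\end{lemma}

\begin{proof}
A call has at most $N$ rounds, each with at most $2N$ recursive calls. If $K$ lies in a justification $J$, then by induction on $d$ every edge added to $K$ is in $J$, so $K$ remains live.

For the last claim, observe that a refutation of $K$ yields one of any $K'\supseteq K$ with no more leaves: skip the choices already made, and stop at dead labels. The claim is clear for $d=0$. If $d>0$ and the call failed at a live graph $K'\supseteq K$, then $K'$ would have a refutation with at most $2^d$ leaves. One of its two main subtrees has at most $2^{d-1}$ leaves. By induction the call would have continued.
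\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $d$ be least with $2^d\ge(NB+1)(2B)^{1+\log(2B)}$, so that $d=O(\log^2B)$. The attempt on $p$ grows a search tree from the single node $p$. It discards a label $K$ if $\Refute_d(K)$ succeeds. Otherwise it keeps $K$ and branches on any incomplete $\vee$-node, or outputs $K$ if there is none. It gives up on keeping more than $NB$ labels. By Lemma~\ref{look}, the attempt takes time $N^{O(\log^2B)}$, and returns $\J(p)$ unless it gives up.

To prove $(\dagger)$, let $K$ be a label that lies in no justification of $p$. By Lemma~\ref{potential}, we may apply Lemma~\ref{tree} to $K$, the trivial path $p$ and $\CC=\{\emptyset\}$. We obtain a search tree with at most $2^d$ leaves. A live leaf would be $\cl(K\cup J)$ for some $J\in E_\Delta(p)=\J(p)$. All of $K$ is reachable from $p$, so $(*)$ would give $K\subseteq J$. The tree is therefore a refutation, and $K$ is discarded.

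Thus each kept label lies in a justification of $p$. Kept labels of the same depth lie in different justifications. So at most $N|\J(p)|\le NS$ labels are kept.
\end{proof}

The next example shows that search trees need the table.

\begin{example}
\label{needtable}
\rm Take a resolution refutation of a CNF $\Gamma$, with no tautological clauses. For each variable $x$ use the rules $x\leftarrow\Not x'$ and $x'\leftarrow\Not x$. For each clause $\gamma=l_1\vee\ldots\vee l_k$ of the refutation, use atoms $\gamma_0,\ldots,\gamma_k$ and the rules
\[
\gamma_{j-1}\leftarrow l_j.\qquad\gamma_{j-1}\leftarrow\bar l_j,\gamma_j.\qquad(1\le j\le k)
\]
Here $\bar l_j$ is the complement of $l_j$, and negation is read as $\Not$. If $\gamma$ is the resolvent of $\alpha\ni x$ and $\beta\ni\neg x$, add $\gamma_k\leftarrow\Not x,\alpha_0$ and $\gamma_k\leftarrow x,\beta_0$.

By induction, $\gamma_0$ has $k$ answers, the $j$th of which contains $l_j$. Indeed, an answer through $\gamma_k$ would contain the complements of all literals of a premise, together with one of those literals. Computing the atoms $\gamma_0$ in order is thus a depth-first session of polynomial cost. It ends with $g\rightarrow F$, where $g$ is the atom of the empty clause.

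Now take a refutation of $g$ by a search tree with $D=\emptyset$. Each $\vee$-node reachable from $g$ chooses a value for one variable. Along the branch selected by a truth assignment, the only possible conflict is the node $F$ that defines $\gamma_k$ for some $\gamma\in\Gamma$. The choices on that branch then falsify $\gamma$. So the search tree is a decision tree that finds a falsified clause, and gives a tree-like resolution refutation of $\Gamma$ with no more leaves. There are CNFs of size $O(n)$ with resolution refutations of length $O(n)$ whose tree-like refutations have size $2^{\Omega(n/\log n)}$ \cite{biw}.
\end{example}

\section{Extension to Abduction}
\label{abd}

In the abductive systems of \cite{ly02,ly04}, an abducible literal is not rewritten and stays in the goal. We represent this by giving both $a$ and $\neg a$ the definition $T$ for each abducible $a$. An abducible literal then becomes $T(H)$, with the literal recorded in $H$, and the simplification rules keep the assumptions consistent. The explanation given by an answer is the set of its abducible literals.

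The proof of Theorem~\ref{main} never uses the duality between the definitions of $a$ and $\neg a$, so the theorem holds for this representation. Every answer contains a minimal answer. The two algorithms therefore yield, within the same bounds, all subset-minimal members of the set of explanations computed by the session.

\section{Limits of Automatic Recycling}
\label{limits}

\subsection{Finding a good session}

Our algorithms produce the minimal answers of a good session, but not the session itself. This cannot be avoided unless $\mathrm{P}=\mathrm{NP}$ in case (a), or NP has quasi-polynomial algorithms in case (b).

\begin{theorem}
\label{hard}
From a 3-CNF $\Gamma$ of size $k$ one can construct in polynomial time a program of size $O(k)$ with an atom $g$ such that:
\begin{enumerate}
\item[(i)] if $\Gamma$ is satisfiable, $g$ has a depth-first session of cost $k^{O(1)}$ that uses only $R^0$ and $R^1$;
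\item[(ii)] if $\Gamma$ is unsatisfiable, every session for $g$ contains a normal form with at least $2^k$ disjuncts.
\end{enumerate}
\end{theorem}

\begin{proof}
For each variable $x_i$ take two atoms, called {\em switches}: $a_i$ stands for ``$x_i$ is true'' and $c_i$ for ``$x_i$ is false''. The program consists of (\ref{big}) and the following rules, for all $i$:
\[
\begin{array}{lll}
g. & g\leftarrow r,u. & g\leftarrow r,m_i.\\
r\leftarrow g. & r\leftarrow u.\\
u. & u\leftarrow r,\bg. & u\leftarrow s_1,s_2,s_3,\bg.\\
a_i\leftarrow r,c_i. & c_i\leftarrow r. & c_i\leftarrow r,m_i,\bg.\\
m_i\leftarrow c_i,\Not b_i.\quad & m_i\leftarrow c_i,g,\bg.\quad\\
b_i\leftarrow\Not m_i. & b_i\leftarrow\Not a_i.
\end{array}
\]
There is one {\em clause rule} $u\leftarrow s_1,s_2,s_3,\bg$ for each clause, where $s_1,s_2,s_3$ are the switches for the values that falsify it. The definition of $\neg b_i$ is $m_i\wedge a_i$. As in Example~\ref{gain}, recycling all three switches of a clause rule is expensive. As in Example~\ref{loss}, so is recycling neither switch of a variable.

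(i) Let $\Delta_1$ consist of the switches of a satisfying assignment. Compute them in $R^0$, and then compute $g$ in $R^1$. In both systems, every clause rule has a switch without a computed rule.

Consider a non-loop occurrence of $r$ on whose chain no negative literal follows a switch. All occurrences of $r$ expanded below are of this kind. Each of its subgoals $g$ and $u$ is a loop literal or is expanded. If it is expanded, the bodies beginning with $r$ fail by a positive loop. Each clause rule fails at a switch without a computed rule, because that switch either closes a positive loop or has only bodies beginning with $r$. So this occurrence of $r$ has at most two answers, and $\bg$ is not reached from it.

When $c_i$ or $a_i$ is computed in $R^0$, the subgoal $m_i$ of $c_i$ fails at once, since its bodies begin with $c_i$. Hence each computed rule for a switch has at most four answers.

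Now consider $g$ in $R^1$. Below the chain $g,u$, every occurrence of $r$ fails by two positive loops. So do the switches without computed rules, and only the fact $u$ remains. Below the chain $g,m_i$, the subgoal $c_i$ is recycled, or else its second rule fails at $m_i$. The second rule for $m_i$ fails at $g$. In the first rule, $\neg b_i$ leads to the loop literal $m_i$ and to $a_i$. Either $a_i$ is recycled, or it is rewritten to $r\wedge c_i$ and $c_i$ is recycled.

Thus $\bg$ is never expanded, all chains have bounded length, and every subgoal that is normalized has $O(k)$ answers. The cost is polynomial.

(ii) Let $Z$ consist of $g$, $u$ and all $m_i$ and $\neg b_i$. Consider the first system of the session in which a member of $Z$ is computed. In this system no member of $Z$ has a computed rule. We show that each has at least $2^k$ answers.

The literals reachable from $Z$ form a consistent set, so no answer is lost through inconsistency. It suffices to find a successful proof that uses $\bg$. Each of $r$, $c_i$ and $a_i$ has a justification that ends in the fact $g$. By Lemma~\ref{compare}(i), a computed rule for any of them has an answer. A non-loop occurrence of $r$ therefore succeeds whenever its chain lacks $g$ or lacks $u$, either by a computed rule or by the corresponding fact. The same follows for a non-loop $c_i$ if its chain also lacks $r$, and for a non-loop $a_i$ if its chain also lacks $r$ and $c_i$.

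The top goal $u$ now succeeds by $u\leftarrow r,\bg$. The top goal $m_i$ succeeds by $m_i\leftarrow c_i,g,\bg$. The top goal $\neg b_i$ succeeds with the same rule for its subgoal $m_i$. For the top goal $g$ there are two cases.

Suppose that for some $i$ neither $a_i$ nor $c_i$ has a computed rule. Follow the chain $g,m_i,\neg b_i,a_i,c_i$ and apply $c_i\leftarrow r,m_i,\bg$. Both repeated occurrences of $m_i$ close loops through $\neg b_i$ and succeed. The remaining subgoals are occurrences of $r$ and $c_i$ of the kind considered above.

Otherwise the switches with computed rules include those of a truth assignment. This assignment falsifies some clause. Then $g$ succeeds by $g\leftarrow r,u$ and the rule for that clause.
\end{proof}

\subsection{Regrouping conjunctions}
\label{assoc}

A Frege system is a propositional calculus given by finitely many sound rule schemes that are implicationally complete. We use the connectives $\neg,\wedge,\vee$, and end refutations with $x\wedge\neg x$. We need two standard facts \cite[Section~4.4]{kraj}. An unsatisfiable 3-CNF $\Gamma$ has a refutation of size $2^{O(|\Gamma|)}$. A refutation of size $s$ can be turned into one of size $s^{O(1)}$ whose lines have depth $O(\log s)$. The idea of reducing a case split on a formula to case splits on atoms, by rewriting inside formulas, comes from deep inference \cite{bg,jer}.

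\begin{theorem}
\label{frege}
Add associativity of $\wedge$ to the rules of Section~\ref{review}. From a 3-CNF $\Gamma$ one can construct in polynomial time a program with an atom $g$ that has an answer iff $\Gamma$ is satisfiable. If $\Gamma$ has a Frege refutation of size $s$, then $g$ rewrites to $F$ in $R^0$ at cost $(s+|\Gamma|)^{O(1)}$.
\end{theorem}

\begin{proof}
Let $\Gamma$ have variables $x_1,\ldots,x_n$ and $m$ clauses. Take a rule $c_j\leftarrow l$ for each literal $l$ of the $j$th clause, and the rules
\[
\begin{array}{l}
x_i\leftarrow\Not x_i'.\qquad x_i'\leftarrow\Not x_i.\qquad e_i\leftarrow x_i.\qquad e_i\leftarrow\Not x_i.\\
t_0\leftarrow e_1,\ldots,e_n.\qquad t_{j+1}\leftarrow t_j,t'_j.\qquad t'_j\leftarrow t_j.\qquad(0\le j<h)\\
g\leftarrow c_1,\ldots,c_m,t_h.
\end{array}
\]
Each of $x_i$ and $\neg x_i$ has one answer, so $g$ has an answer iff $\Gamma$ is satisfiable. The conjunct $t_h$ supplies up to $2^h$ copies of $t_0$, each in polynomially many steps. We work with a shortest refutation, balanced as above. A suitable $h=O(|\Gamma|)$ then provides all the copies needed below.

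Let $[x]^1$ denote any $T(C)$ with $x\in C$, and $[x]^0$ any $T(C)$ with $\neg x\in C$. Put $[\neg\varphi]^b=[\varphi]^{1-b}$ and, for a binary connective $\circ$,
\[
[\varphi\circ\psi]^b=\bigvee_{v\circ w=b}\ [\varphi]^v\wedge[\psi]^w .
\]
Different occurrences may carry different contexts. If $\varphi$ has depth $d$, these goals have size $2^{O(d)}$. Two operations take $2^{O(d)}|\Gamma|^{O(1)}$ steps each.

{\em Splitting} produces a new conjunct $[\varphi]^0\vee[\varphi]^1$ from at most $2^d$ copies of $t_0$. For a variable $x_i$, rewrite a copy of $e_i$. For $\varphi\circ\psi$, split on $\varphi$ and on $\psi$, multiply the two results, and regroup the four disjuncts.

{\em Clashing} rewrites a conjunction containing $[\varphi]^0$ and $[\varphi]^1$ to $F$. Bring the two together. For a variable, use SR4. For a binary connective, multiply out the top disjunctions. Each of the three resulting conjunctions contains a clash for an immediate subformula. Finish with SR1 and SR2. In both operations, a negation only exchanges the superscripts.

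We maintain a conjunction $G$ of the atoms $c_j$, the unused supply, and $[\lambda]^1$ for each line $\lambda$ treated so far. For the next line $\lambda$, split on $\lambda$ and distribute to obtain
\[
(G\wedge[\lambda]^1)\vee(G\wedge[\lambda]^0).
\]
We then rewrite the second disjunct to $F$, as follows.

If $\lambda$ is the $j$th clause, $[\lambda]^0$ is the conjunction of the $[l]^0$ for its literals $l$. Rewrite $c_j$ to the disjunction of the $[l]^1$, distribute, and clash.

Otherwise $\lambda$ is inferred by a rule scheme. Split on the instances of all subformulas of that scheme, and distribute. This gives a bounded number of conjunctions, each assigning values to those instances. The scheme is sound, so each assignment gives a premise the value $0$, gives $\lambda$ the value $1$, or violates the truth table of a connective. In the first two cases, and for $\neg$, we have a clash. In the remaining case the conjunction contains $[\varphi\circ\psi]^b$, $[\varphi]^v$ and $[\psi]^w$ with $v\circ w\ne b$. Distributing over the first of these yields at most three conjunctions, each with a clash.

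Each line takes polynomially many steps and enlarges $G$ by a polynomial amount. The last line contributes $[x\wedge\neg x]^1=[x]^1\wedge[x]^0$, which is a clash.
\end{proof}

Suppose Theorem~\ref{main}(b) held with associativity of $\wedge$. Running the algorithm with a clock would then distinguish satisfiable 3-CNFs from those with Frege refutations of size $s$, in time quasi-polynomial in $s+|\Gamma|$. Bonet, Pitassi and Raz \cite{bpr} reduce the factoring of Blum integers to this task, by giving polynomial-size Frege refutations of the statement that a bit of a Diffie--Hellman key is both $0$ and $1$. Blum integers could therefore be factored by circuits of quasi-polynomial size.

\section{Concluding remarks and future work}

We have shown that, for finite propositional programs, choosing what to recycle is NP-hard, and yet the minimal answers can be found without making that choice. The overhead is polynomial against depth-first sessions, and quasi-polynomial against all sessions that do not regroup conjunctions. Both bounds rest on storing justifications in place of contexts.

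We do not know whether the exponent in Theorem~\ref{main}(b) can be lowered from $\log^2S$ to $\log S$, the value known for tree-like resolution. Also, the rules of \cite{ly02,ly04} never delete a repeated or subsumed disjunct, and our bound on $|\J(p)|$ depends on this. Competing with sessions that make such deletions is left open. Finally, we have not implemented the algorithms. The first is simple, and it would be worth testing on programs with large loops, where the order of dependencies gives no guidance.

\begin{thebibliography}{99}

\bibitem{aps} J.~J. Alferes, L.~M. Pereira, and T.~Swift. Abduction in well-founded semantics and generalized stable models via tabled dual programs. {\em Theory and Practice of Logic Programming}, 4(4), 2004.

\bibitem{am} A.~Atserias and M.~M\"uller. Automating resolution is NP-hard. {\em Journal of the ACM}, 67(5), 2020.

\bibitem{bp} P.~Beame and T.~Pitassi. Simplified and improved resolution lower bounds. In {\em Proc.\ FOCS}, 1996.

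\bibitem{biw} E.~Ben-Sasson, R.~Impagliazzo, and A.~Wigderson. Near optimal separation of tree-like and general resolution. {\em Combinatorica}, 24(4), 2004.

\bibitem{bpr} M.~L. Bonet, T.~Pitassi, and R.~Raz. On interpolation and automatization for Frege systems. {\em SIAM Journal on Computing}, 29(6), 2000.

\bibitem{bg} P.~Bruscoli and A.~Guglielmi. On the proof complexity of deep inference. {\em ACM Transactions on Computational Logic}, 10(2), 2009.

\bibitem{ds} R.~Dewoprabowo and A.~Saptawijaya. Tabling optimization for contextual abduction. arXiv:2009.10243, 2020.

\bibitem{jer} E.~Je\v{r}\'abek. Proof complexity of the cut-free calculus of structures. {\em Journal of Logic and Computation}, 19(2), 2009.

\bibitem{kraj} J.~Kraj\'{\i}\v{c}ek. {\em Bounded Arithmetic, Propositional Logic, and Complexity Theory}. Cambridge University Press, 1995.

\bibitem{kull} O.~Kullmann. Investigating a general hierarchy of polynomially decidable classes of CNF's based on short tree-like resolution proofs. ECCC Report TR99-041, 1999.

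\bibitem{ly02} F.~Lin and J.-H. You. Abduction in logic programming: a new definition and an abductive procedure based on rewriting. {\em Artificial Intelligence}, 140, 2002.

\bibitem{ly04} F.~Lin and J.-H. You. Recycling computed answers in rewrite systems for abduction. arXiv:cs/0402033, 2004.

\bibitem{mbd} S.~Marynissen, B.~Bogaerts, and M.~Denecker. Exploiting game theory for analysing justifications. arXiv:2008.01609, 2020.

\end{thebibliography}
\end{document}
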